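# A ČERNAVSKIĬ–VÄISÄLÄ THEOREM FOR CONDENSING FIELDS AND $(S_+)$ OPERATORS WITH AN APPLICATION TO VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonzero index is the standard sufficient condition for an isolated solution to survive perturbations. We prove a converse in infinite dimensions. Let $F$ be a ball-condensing vector field on a Banach space, or the sum of a bounded continuous $(S_+)$ operator and a maximal monotone operator on a reflexive space. Consider a connected open part of the graph of $F$ in which all solutions of $y\in F(x)$ are isolated. We show that the solution mapping is lower semicontinuous throughout this part if and only if the index is nonzero and of constant sign there. This extends the Černavskiĭ–Väisälä theorem on discrete open mappings. As an application, a coercive variational inequality of this type with finite solution sets has a lower semicontinuous solution mapping if and only if it is uniquely solvable for every right-hand side.

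2020 *Mathematics Subject Classification*: 47H11, 47J20, 49J40, 49K40.

*Key words and phrases*: Degree theory, Discrete open mapping, Lower semicontinuity, Variational inequality, Generalized $f$-projection operator, Mosco-convergence.

## 1. Introduction

All Banach spaces below are real and nonzero. We write $X^*$ for the dual of $X$, $\langle\cdot,\cdot\rangle$ for the duality pairing, $\rightharpoonup$ for weak convergence and $B(x,r)$ for an open ball.

Degree theory is a basic tool in the stability analysis of variational inequalities. Pang [11], Robinson [13] and Kien et al. [9] used it in finite dimensions to show that solutions with nonzero index persist under perturbations. Wang and Huang [18, 19] carried the method to reflexive Banach spaces by means of the generalized $f$-projection operator. Assuming a nonzero index and a finite dimensional range condition, they obtained lower semicontinuity of the solution mapping under Mosco perturbations of the constraint set. It is natural to ask how much stability this method misses: can solutions be stable for a reason that the index does not detect?

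A single solution can be (see Example 3.1). For all the solutions in a neighborhood, the finite dimensional answer is no. A piecewise affine mapping is open exactly when it is coherently oriented (see Scholtes [14]). For affine variational inequalities on polyhedra, the work of Robinson [12] and of Dontchev and Rockafellar [6] identifies lower semicontinuity with coherent orientation and with local uniqueness. Recently, Ma and Sun [10] used index theory to derive strong regularity from the Aubin property on $C^2$-cone reducible sets in finite dimensions. The general topological result is due to Černavskiĭ [3] and Väisälä [17]: the branch set of a discrete open mapping between $n$-manifolds separates no domain. Hence the index of such a mapping on a domain of $R^n$ is nonzero and has constant sign.

We know of no earlier version of this theorem for general compact vector fields. For a field $I-C$ in which $C$ has finite dimensional range, one can restrict to large finite dimensional subspaces. If $C$ is only compact, the preimage of such a subspace need not be a manifold, and approximating $C$ destroys both openness and discreteness. Moreover, the theorem is false for general proper mappings of Hilbert space (see Example 3.2).

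In this paper, we prove the theorem for ball-condensing fields and for sums of a bounded continuous $(S_+)$ operator and a maximal monotone operator. We also locate the instability when the mapping is not open. Let $\Gamma$ be an open part of the graph in which the solutions are isolated, let $i$ be the index, and let $\Gamma^\pm$ be the interior of $\{\pm i>0\}$. We show that
$$\overline{\{\text{unstable solutions}\}}=\overline{\{i=0\}}=\partial\Gamma^+=\partial\Gamma^- .$$
Off this set, $|i|$ is the exact number of nearby solutions for an open, dense and connected set of nearby right-hand sides. No differentiability, separability or finite dimensional range is assumed.

For the variational inequality of [19] with a single-valued compact operator and isolated solutions, it follows that stability of all nearby solutions under changes of the right-hand side alone implies their stability under Mosco perturbations of the set and compact perturbations of the operator. The theorem does not extend to arbitrary convex-valued compact operators (see Example 3.3).

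The localization by a category argument follows the idea of Väisälä's proof. The positivity argument follows the theory of sense-preserving mappings of Titus and Young [15], and weights go back to Darbo [4]. The new step is a unique continuation principle for weights (Proposition 3.1), which takes the place of the cohomology of manifolds.

Section 2 collects the facts about degrees that we use. Section 3 contains the main theorems, and Section 4 applies them to variational inequalities.

## 2. Preliminaries

For a bounded set $D$, let $\chi(D)$ be the infimum of the numbers $r$ such that finitely many balls of radius $r$ cover $D$. Let $\Omega\subset X$ be open. A continuous mapping $C:\Omega\to X$ is *(ball-)condensing* if, for every bounded $D$ with $\overline D\subset\Omega$ and $\chi(D)>0$, the set $C(D)$ is bounded and $\chi(C(D))<\chi(D)$. Compact mappings are condensing. An operator $A:X\to X^*$ is of *class $(S_+)$* if $x_n\rightharpoonup x$ and $\limsup\langle Ax_n,x_n-x\rangle\le0$ imply $x_n\to x$.

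**Definition 2.1.** A mapping $F$ from $X$ to $Y$ is *admissible* if it is of one of the following types.

(A) $Y=X$ is a Banach space and $F=I-C$, where $C:\Omega\to X$ is condensing.

(B) $X$ is reflexive, $Y=X^*$, $\Omega=X$ and $F=A+M$. Here $M:X\to2^{X^*}$ is maximal monotone, and $A:X\to X^*$ is continuous, bounded on bounded sets and of class $(S_+)$.

In case (B) we fix an equivalent norm for which $X$ and $X^*$ are locally uniformly convex (see [7]). The duality mapping $J$ is then a strictly monotone homeomorphism of class $(S_+)$. After translating $x$ and moving a constant from $M$ to $A$, we also assume that $0\in M0$.

Let $D$ be bounded and open, with $\overline D\subset\Omega$ and $y\notin F(\partial D)$. We denote by $d(F,D,y)$ the Nussbaum–Sadovskiĭ degree in case (A), which extends the Leray–Schauder degree, and Browder's degree in case (B).

**Theorem 2.1.** [1, 2, 5]. *These degrees have the following properties.*

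- $(a_1)$ *If the solutions in $D$ lie in disjoint open subsets $D_1,\dots,D_k$ of $D$, then $d(F,D,y)=\sum_j d(F,D_j,y)$. The degree is zero if there are no solutions.*
- $(a_2)$ *The degree is invariant under affine homotopies of $y$ and of $C$ or $A$, provided that no solution lies on $\partial D$.*
- $(a_3)$ *If $E$ is Euclidean, $D'\subset E$ is bounded and open, and $h:E\to E$ is continuous and has no zero on $\partial D'$, then*
$$d(F\times h,D\times D',(y,0))=d(F,D,y)\,d(h,D',0).$$
- $(a_4)$ *$d(I,D,y)=1$ for $y\in D$. In case (B), $d(A+M,D,0)=1$ if $0\in D$ and $\langle Ax,x\rangle>0$ on $\partial D\cap\operatorname{dom}M$.*

Here $X\times E$ carries the $\ell_2$-sum norm. Property $(a_3)$ is inherited from the Brouwer degree through the constructions: one passes to a compact mapping in case (A), and to Yosida and Galerkin approximations in case (B).

We give $\operatorname{gph}F\subset X\times Y$ the norm topology and put $q(x,y)=y$. Recall that a proper continuous mapping between metric spaces is closed.

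**Lemma 2.1.** *Let $F$ be admissible. If $D\subset\Omega$ is bounded and closed in $X$, then $q$ is proper on $\operatorname{gph}F\cap(D\times Y)$. Moreover, $\operatorname{gph}F$ is homeomorphic to $\Omega$ in case (A) and to $X^*$ in case (B).*

*Proof.* Let $x_n\in D$, $y_n\in Fx_n$ and $y_n\to y$. In case (A), $\chi(\{x_n\})=\chi(\{Cx_n\})$, so $\{x_n\}$ is relatively compact. The second assertion is clear in this case.

In case (B), we may assume that $x_n\rightharpoonup x$, $m_n=y_n-Ax_n\rightharpoonup m$ and $\langle m_n,x_n-x\rangle\to c$. Monotonicity gives $\langle m-m',x-x'\rangle\ge-c$ whenever $m'\in Mx'$. If $c<0$, then $m\in Mx$ by maximality, and the choice $(x',m')=(x,m)$ gives a contradiction. Thus $\lim\langle Ax_n,x_n-x\rangle=-c\le0$, and $x_n\to x$. Since the graph is closed, properness follows.

For $J+M$, the mapping $q$ is onto $X^*$ by the Minty–Rockafellar theorem and is injective by strict monotonicity. It is proper because $\|x\|\le\|y\|$ on this graph. Hence it is a homeomorphism. Finally, $(x,y)\mapsto(x,y-Ax+Jx)$ maps $\operatorname{gph}F$ homeomorphically onto $\operatorname{gph}(J+M)$. ∎

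In the rest of this section and in Section 3, we make the following assumption.

**(H)** *$F$ is admissible, $\Gamma$ is an open subset of $\operatorname{gph}F$, and $x$ is isolated in $F^{-1}(y)$ for every $(x,y)\in\Gamma$.*

Closures, interiors and boundaries of subsets of $\Gamma$ are taken in $\Gamma$. By Lemma 2.1, $\Gamma$ is completely metrizable and locally path connected.

**Definition 2.2.** The *index* of $z=(x,y)\in\Gamma$ is $i(z)=d(F,B(x,r),y)$ for small $r>0$. The point $z$ is *stable* if $q$ maps every neighborhood of $z$ onto a neighborhood of $y$, and *unstable* otherwise.

Thus $z$ is stable when every sequence $y_n\to y$ admits solutions $x_n\in F^{-1}(y_n)$, for large $n$, with $x_n\to x$. The solution mapping $F^{-1}$ is lower semicontinuous exactly when all points of the graph are stable.

Let $G\subset\Gamma$ and $W\subset Y$ be open and let $q:G\to W$ be proper. Then the fibers of $q$ in $G$ are finite. Since $q$ is closed,

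$(*)$ *every neighborhood of the fiber over $y\in W$ contains the fibers over all points near $y$.*

A *normal neighborhood* of $z$ is a connected open set $V\ni z$, together with an open ball $W$ centered at $q(z)$, such that $q:V\to W$ is proper and $z$ is the only point of $V$ over $q(z)$.

Such pairs exist with $V$ and $W$ arbitrarily small. Indeed, let $z=(x,y)$ and let $r$ be small. By Lemma 2.1, the set $F(\partial B(x,r))$ is closed, and it misses $y$. Choose a small ball $W$ about $y$ that is disjoint from it, and let $V$ be the component of $z$ in $\operatorname{gph}F\cap(B(x,r)\times W)$.

**Definition 2.3.** Let $O\subset\Gamma$ be open and let $\Lambda$ be an abelian group. A function $w:O\to\Lambda$ is a *weight* if every $z\in O$ has a normal neighborhood $V\subset O$ such that
$$\sum_{z'\in V,\ q(z')=y}w(z')=w(z)\quad\text{for all } y \text{ near } q(z).\tag{2.1}$$

By $(*)$, identity (2.1) then holds for every smaller neighborhood of $z$ as well.

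**Lemma 2.2.** *The index is an integer-valued weight on $\Gamma$. For every weight $w$ on $O$, the following hold.*

(i) *If $w(z)\ne0$, then $z$ is stable.*

(ii) *If $G\subset O$ is open, $W\subset Y$ is open and connected, and $q:G\to W$ is proper, then the sum of $w$ over $G\cap q^{-1}(y)$ does not depend on $y\in W$.*

*Proof.* The first statement follows from $(a_1)$, $(a_2)$ and $(*)$. If $w(z)\neq0$, the sums in (2.1) are nonempty, however small the neighborhood is. This gives (i). For (ii), apply (2.1) in disjoint neighborhoods of the points of one fiber. By $(*)$, the fiber sum is locally constant. ∎

## 3. Stability Analysis for Isolated Solutions

We begin by showing that small regions of $\Gamma$ can be detected by finitely many scalar equations, and that these equations can be moved along a path.

Let $E\subset Y$ be a nonzero finite dimensional subspace, identified with $E^*$ by an inner product, and put $\Gamma_E=\Gamma\cap(X\times E)$. If $g:X\times E\to E$ is continuous and bounded on bounded sets, then
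$$\Theta_g(x,e)=(Fx-e,\ g(x,e))$$
is admissible on $X\times E$, of the same type as $F$. In case (A) this holds because a bounded subset of $X\times E$ and its projection to $X$ have the same measure $\chi$. In case (B) it holds because weak and strong convergence agree in $E$. The zeros of $\Theta_g$ are the zeros of $g$ on $\operatorname{gph}F$.

For a box $Q=B(x,r)\times B(y,s)\subset X\times Y$, put
$$\delta(g,Q)=d(\Theta_g,\ Q\cap(X\times E),\ 0)$$
whenever this degree is defined.

**Lemma 3.1.** *Let $O\subset\Gamma$ be open and connected, and let $O_0,O_1\subset O$ be nonempty and open. There are a subspace $E$ as above, boxes $Q_t=B(x_t,r)\times B(y_t,s)$ with centers continuous in $t\in[0,1]$ and $\overline{B(x_t,r)}\subset\Omega$, and a continuous mapping $(t,x,e)\mapsto g_t(x,e)\in E$, bounded on bounded sets, such that*

(i) *$\operatorname{gph}F\cap\overline{Q_t}$ is contained in $O$ for all $t$, and in $O_t$ for $t=0,1$;*

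(ii) *$g_t$ has no zero on $\Gamma_E\cap\partial Q_t$;*

(iii) *$\delta(g_0,Q_0)=\delta(g_1,Q_1)=1$.*

*Proof. Case (A).* Identify $O$ with an open subset of $\Omega$. Join $O_0$ to $O_1$ by a polygonal path $x_t$ in $O$. Choose $r$ so that $\overline{B(x_t,r)}$ lies in $O$ for all $t$, and in $O_t$ for $t=0,1$. This gives (i).

The closed set $D=\bigcup_t\overline{B(x_t,r)}$ satisfies $\chi(D)\le r$, so $\chi(C(D))<r$. Hence there are $\theta\in(0,r/2)$ and a finite dimensional subspace $E$ containing the path such that
$$\operatorname{dist}(Cx,E)\le r-2\theta\quad(x\in D).$$
A partition of unity gives a continuous $R:X\to E$ with $\|u-Ru\|\le\operatorname{dist}(u,E)+\theta$. Take
$$g_t(x,e)=R(x-x_t),\qquad y_t=0,\qquad s>\sup_{x\in D}(\|x\|+\|Cx\|).$$

Suppose that $(x,e)\in\overline{Q_t}$, that $e=x-\tau Cx\in E$ for some $\tau\in[0,1]$, and that $g_t(x,e)=0$. Then $\|e\|<s$ and
$$\|x-x_t\|\le\operatorname{dist}(x-x_t,E)+\theta=\tau\operatorname{dist}(Cx,E)+\theta\le r-\theta .$$
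This proves (ii), and it shows that $\delta(g_t,Q_t)$ is the degree of $(x-e,R(x-x_t))$. If $x=e$, then $\|R(x-x_t)-(e-x_t)\|\le\theta<r$. We may therefore deform this mapping affinely to $(x-e,e-x_t)$, and then to $(x-x_t,e-x_t)$. The last mapping has degree one.

*Case (B).* Join $O_0$ to $O_1$ by a path $(x_t,y_t)$ in $O$. Choose $s$ so that (i) holds with $r=s$. Since the path is compact and $A$ is continuous, there is $r\in(0,s]$ such that
$$H_{t,\tau}(u)=\tau\big(A(x_t+u)-Ax_t\big)+(1-\tau)Ju$$
satisfies
$$\|H_{t,\tau}(u)\|\le s/2\qquad(\|u\|\le r,\ \ t,\tau\in[0,1]).\tag{3.1}$$

We need the $(S_+)$ property for nets. Let $\xi_\alpha\rightharpoonup\xi$ be a bounded net with $\|\xi_\alpha-\xi\|\ge c>0$, and suppose that $\langle A\xi_\alpha,\xi_\alpha-\xi\rangle\to\ell$. In the reflexive space $X\times R$, every point of the weak closure of a bounded set is the weak limit of a sequence from that set (see [7]). Applying this to $(\xi,\ell)$ and using $(S_+)$, we get $\ell>0$. The same is true for $J$. Consequently, if $t_\alpha\to t$, $\|u_\alpha\|\le r$ and $u_\alpha\rightharpoonup u$, then
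$$\liminf\ \langle H_{t_\alpha,\tau_\alpha}(u_\alpha),u_\alpha-u\rangle\ge0,\tag{3.2}$$
with strict inequality when $\liminf\|u_\alpha-u\|>0$.

It follows that there are a weakly open neighborhood $\mathcal N$ of $0$ and $\eta>0$ such that
$$\langle H_{t,\tau}(u),u\rangle\ge\eta\qquad(u\in\mathcal N,\ \ \|u\|=r,\ \ t,\tau\in[0,1]).\tag{3.3}$$
Otherwise a net indexed by the pairs $(\mathcal N,\eta)$ would have a subnet violating the strict form of (3.2). Choose $\varepsilon>0$ with $\overline{B(0,\varepsilon s)}\subset\mathcal N$. For a finite dimensional $E\subset X^*$, let $g_t(x,e)\in E^*$ be the functional
$$\varphi\mapsto\langle\varphi,\ x-x_t+\varepsilon J^{-1}(e-y_t)\rangle\qquad(\varphi\in E).$$

We claim that, for some $E$ containing $y_0$ and $y_1$, the system
$$e\in Ax_t+H_{t,\tau}(x-x_t)+Mx,\qquad e\in E,\qquad g_t(x,e)=0\tag{3.4}$$
has no solution on $\partial Q_t$ for any $t,\tau\in[0,1]$.

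Suppose not. Choose a boundary solution for each $E$, and direct the subspaces by inclusion. For these solutions write $u_\alpha=x-x_{t_\alpha}$, $v_\alpha=e-y_{t_\alpha}$ and $H_\alpha=H_{t_\alpha,\tau_\alpha}(u_\alpha)$. Along a subnet, $t_\alpha\to t$, $u_\alpha\rightharpoonup u$ and $\|v_\alpha\|\to b\le s$.

Every fixed $\varphi\in X^*$ eventually belongs to $E$. Testing the last equation of (3.4) with such $\varphi$, and then with $e-y_t=v_\alpha+o(1)$, gives
$$\|u\|\le\varepsilon b,\qquad\langle v_\alpha,u_\alpha\rangle\to-\varepsilon b^2 .$$
Since $y_{t_\alpha}-Ax_{t_\alpha}\in Mx_{t_\alpha}$, monotonicity gives $\langle v_\alpha-H_\alpha,u_\alpha\rangle\ge0$. Together with (3.1) and (3.2), this yields
$$-\tfrac12s\varepsilon b\le\liminf\langle H_\alpha,u_\alpha\rangle\le\limsup\langle H_\alpha,u_\alpha\rangle\le-\varepsilon b^2.\tag{3.5}$$
Thus $b\le s/2$. As the solutions lie on the boundary, eventually $\|u_\alpha\|=r$. Also $u\in\mathcal N$, so eventually $u_\alpha\in\mathcal N$. Now (3.3) contradicts (3.5), and the claim is proved.

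The claim with $\tau=1$ is (ii). For $t=0,1$, it also allows us to compute $\delta(g_t,Q_t)$ at $\tau=0$. There the operator is the sum of $M\times0$ and
$$\mathcal A(x,e)=\big(Ax_t+J(x-x_t)-e,\ g_t(x,e)\big).$$
The two terms coupling $x$ and $e$ cancel in the duality pairing. Hence $\mathcal A$ is strictly monotone, and $(x_t,y_t)$ is the only zero of the sum. For the same reason, $\langle\mathcal A(x,e),(x,e)\rangle>0$ on large spheres. Properties $(a_1)$ and $(a_4)$ give (iii). ∎

**Proposition 3.1.** *Let $w:O\to\Lambda$ be a weight on a connected open set $O\subset\Gamma$. Suppose that $O_0,O_1\subset O$ are nonempty and open, $a_0,a_1\in\Lambda$, and $w(z)=i(z)a_j$ on $O_j$ for $j=0,1$. Then $a_0=a_1$.*

*In particular, the values of $i$ on any nonempty open subset of $\Gamma$ generate $\mathbb Z$.*

*Proof.* Take $E$, $Q_t$ and $g_t$ from Lemma 3.1. By Lemma 2.1, the set
$$L=\{(t,z):t\in[0,1],\ z\in\Gamma_E\cap\overline{Q_t}\}$$
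is compact. So is its subset $L'$ defined by $z\in\partial Q_t$, and $g$ has no zero on $L'$.

*Step 1: approximation.* Call a continuous function on $R\times E$ piecewise affine if its graph lies in the union of finitely many affine graphs. Call a function on $L$ *simple* if near each point it has the form $h(t,q(z))$ with $h$ piecewise affine.

The real simple functions form a vector lattice that contains the constants, $t$ and the coordinates of $q$. They also separate distinct points $z,z'$ of one fiber. To see this, take a normal neighborhood $(V,W)$ of $z$ and a piecewise affine $h$ on $E$ with compact support in $W\cap E$ and $h(q(z))=1$. The function equal to $h\circ q$ on $V$ and to $0$ elsewhere is simple, because $V\cap q^{-1}(\operatorname{supp}h)$ is compact.

By the lattice form of the Stone–Weierstrass theorem, there is a simple $\tilde g:L\to E$ with $|\tilde g-g|<|g|$ on $L'$. Fix finitely many local representations $h$ of $\tilde g$ whose domains cover $L$. Replacing $\tilde g$ by $\tilde g+\lambda q$ for a suitable small $\lambda$, we may assume that every affine piece of every $h$ has invertible derivative in the variable $e$. Then $h(t,\cdot)$ has finitely many zeros for *every* $t$. Hence $\tilde g_t$ has finitely many zeros, and they lie in $Q_t$.

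*Step 2: a weighted count.* Let $\operatorname{ind}$ denote the Brouwer index of an isolated zero, and define
$$n(t)=\sum_{\tilde g_t(z)=0}\operatorname{ind}\big(h(t,\cdot),q(z)\big)\,w(z)\in\Lambda,$$
where $h$ represents $\tilde g$ near $(t,z)$. Each term is independent of the choice of $h$. This is trivial if $w(z)=0$. Otherwise $z$ is stable, so two representations at time $t$ agree near $q(z)$ in $E$.

Fix $t_0$, and let $z_1,\dots,z_m$ be the zeros of $\tilde g_{t_0}$, with representations $h_1,\dots,h_m$. Choose disjoint normal neighborhoods $V_j$ of the $z_j$ so small that, for $t$ near $t_0$, we have $V_j\subset Q_t$ and $h_j$ represents $\tilde g_t$ on $V_j\cap\Gamma_E$. Choose small balls $U_j\subset E$ about $q(z_j)$ such that (2.1) holds for $V_j$ over $U_j$, and $q(z_j)$ is the only zero of $h_j(t_0,\cdot)$ in $\overline{U_j}$.

By compactness, for $t$ near $t_0$ all zeros of $\tilde g_t$ lie in the sets $V_j\cap q^{-1}(U_j)$. Summing first over fibers, we get
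$$n(t)=\sum_jd\big(h_j(t,\cdot),U_j,0\big)\,w(z_j)=n(t_0).$$
So $n$ is locally constant, and $n(0)=n(1)$.

*Step 3: the endpoints.* Let $t\in\{0,1\}$, and extend $\tilde g_t$ to a bounded continuous mapping on $X\times E$. By $(a_2)$, $\delta(\tilde g_t,Q_t)=\delta(g_t,Q_t)=1$.

On a small product neighborhood of a zero $z$, deform $\Theta_{\tilde g_t}$ affinely to $(Fx-e,h(t,e))$, and then to $(Fx-q(z),h(t,e))$. The point $z$ remains the only zero throughout. Properties $(a_1)$ and $(a_3)$ give
$$1=\sum_{\tilde g_t(z)=0}\operatorname{ind}\big(h(t,\cdot),q(z)\big)\,i(z).\tag{3.6}$$
These zeros lie in $O_t$, so $n(t)=a_t$. Therefore $a_0=a_1$. The last assertion follows from (3.6), applied with $O_0=O_1=O$ a component of the given open set. ∎

The next two lemmas allow us to continue a weight across a closed set.

**Lemma 3.2.** *Let $(V,W)$ be a normal neighborhood. Let $Z\subset V$ be relatively closed, and suppose that each point of $Z$ is the only point of its fiber in $V$. Let $\alpha:V\setminus Z\to\Lambda$ be locally constant, and suppose that for some $c\in\Lambda$,*
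$$\sum_{z\in V,\ q(z)=y}i(z)\alpha(z)=c\qquad\text{for all } y\in W\setminus q(Z).$$
*Then $\alpha$ is constant.*

*Proof.* Put $w=i\alpha$ on $V\setminus Z$ and $w=c$ on $Z$. Identity (2.1) holds at points off $Z$ because $i$ is a weight. Every fiber sum of $w$ in $V$ equals $c$, so $(*)$ gives (2.1) at points of $Z$. Thus $w$ is a weight on the connected set $V$, and Proposition 3.1 applies. ∎

**Lemma 3.3.** *Suppose that all points of an open set $O\subset\Gamma$ are stable, and let $Z\subset O$ be nonempty and relatively closed. Then some $z_0\in Z$ has a normal neighborhood $(V,W)$ in $O$ such that $q(V)=W$ and each point of $Z\cap V$ is the only point of its fiber in $V$.*

*Proof.* Let $Z_k$ be the set of those $z\in Z$ whose fiber contains no other point of $O$ at distance less than $1/k$ from $z$. If such another point exists, its stability provides one for all points near $z$. Hence $Z_k$ is closed in $Z$. By (H), $Z=\bigcup_kZ_k$, so by Baire's theorem some $Z_k$ has an interior point $z_0$ relative to $Z$.

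Take a normal neighborhood $V\subset O$ of $z_0$ of diameter less than $1/k$ with $Z\cap V\subset Z_k$. The set $q(V)$ is open by stability and closed in $W$ by properness. So it equals $W$. ∎

**Theorem 3.1.** *Assume (H). Let $\Sigma$ be the closure of the set of unstable points of $\Gamma$, and let $\Gamma^\pm$ be the interior of $\{z\in\Gamma:\pm i(z)>0\}$. Then*
$$\Gamma\setminus\Sigma=\Gamma^+\cup\Gamma^-\qquad\text{and}\qquad\Sigma=\overline{\{i=0\}}=\partial\Gamma^+=\partial\Gamma^- .$$
*In particular, all points of a connected open set $O\subset\Gamma$ are stable if and only if $i>0$ throughout $O$ or $i<0$ throughout $O$. The set $\Sigma$ is nowhere dense, and it disconnects every connected open set that it meets.*

*Proof.* Put $P=\{i>0\}$, $N=\{i<0\}$ and $Z=\overline P\cap\overline N$. By Proposition 3.1, $P\cup N$ is dense.

*Step 1: $\Gamma^+=\Gamma\setminus\overline N$ and $\Gamma^-=\Gamma\setminus\overline P$.* Let $z\notin\overline N$, and take a normal neighborhood of $z$ that misses $N$. It contains a point $z'\in P$. By Lemma 2.2(ii), $i(z)$ is the sum of the nonnegative indices in the fiber of $z'$ in this neighborhood. Hence $i(z)>0$. This proves $\Gamma\setminus\overline N\subset\Gamma^+$. The reverse inclusion is clear, and the second identity is symmetric.

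It follows that $\Gamma\setminus Z=\Gamma^+\cup\Gamma^-$. With Lemma 2.2(i), we get
$$\Sigma\subset\overline{\{i=0\}}\subset Z.$$

*Step 2: $Z\subset\Sigma$.* Suppose not. Apply Lemma 3.3 to $O=\Gamma\setminus\Sigma$ and $Z\cap O$ to obtain $z_0$ and $(V,W)$. The index equals $i(z_0)$ on all of $Z\cap V$, since each such point is alone in its fiber. By symmetry, we may assume that $i(z_0)\ge0$.

Since $z_0\in\overline N$, there is $z_1\in V$ with $i(z_1)<0$. Then $z_1\notin Z$, and so $q(z_1)\notin q(Z\cap V)$. Let $W_0$ be the component of $q(z_1)$ in the open set $W\setminus q(Z\cap V)$, and put
$$G^\pm=V\cap q^{-1}(W_0)\cap\Gamma^\pm .$$
These two open sets partition $V\cap q^{-1}(W_0)$, so each is mapped properly to $W_0$. Denote the fiber sums of $i$ in $G^+$ and $G^-$ by $k^+$ and $-k^-$. Then $k^->0$ because $z_1\in G^-$, and $k^+=i(z_0)+k^->0$. In particular, both sets are nonempty.

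Define
$$\alpha=k^-\ \text{ on }G^+,\qquad\alpha=k^+\ \text{ on }G^-,\qquad\alpha=0\ \text{ on the rest of }V\setminus Z.$$
This function is locally constant, and all fiber sums of $i\alpha$ vanish. By Lemma 3.2 it is constant, so $V\setminus Z=G^+\cup G^-$. Since $q(V)=W$, we conclude that $W\setminus q(Z\cap V)=W_0$.

Now let $\alpha'=1$ on $G^+$ and $\alpha'=0$ on $G^-$. All fiber sums of $i\alpha'$ over $W\setminus q(Z\cap V)$ equal $k^+$, but $\alpha'$ is not constant. This contradicts Lemma 3.2.

*Step 3: $P\subset\overline{\Gamma^+}$.* Let $(V,W)$ be a normal neighborhood of a point of $P$. Let $W_k$ be the set of $y\in W$ such that distinct points of $V$ over $y$ are at distance at least $1/k$. These sets cover $W$, so by Baire's theorem some $W_k$ is dense in a nonempty open set $W'\subset W$.

The fiber sums of $i$ in $V$ are positive, so there is $z_1\in P\cap V$ over $W'$. Take a normal neighborhood $V_1\subset V\cap q^{-1}(W')$ of $z_1$ of diameter less than $1/k$. Suppose that $V_1$ contains a point $z_2\in N$. Then every $y$ near $q(z_2)$ has a preimage of negative index in $V_1$. It also has one of positive index, because its fiber sum in $V_1$ is $i(z_1)$. This is impossible for $y\in W_k$. Thus $V_1$ misses $N$, and $z_1\in\Gamma^+\cap V$. Since $V$ can be arbitrarily small, the inclusion follows.

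We now have $\partial\Gamma^+=\overline P\setminus\Gamma^+=Z$ and, by symmetry, $\partial\Gamma^-=Z$. So $\Sigma=Z$ is the common boundary of two disjoint open sets whose union is $\Gamma\setminus\Sigma$. The remaining assertions follow. ∎

**Theorem 3.2.** *Assume (H), and put $\mathcal B=\{z\in\Gamma\setminus\Sigma:|i(z)|\ge2\}$.*

(i) *The mapping $q$ is a local homeomorphism at $z\in\Gamma\setminus\Sigma$ if and only if $z\notin\mathcal B$.*

(ii) *Let $G\subset\Gamma\setminus\Sigma$ and $W\subset Y$ be nonempty, open and connected, and let $q:G\to W$ be proper. Let $k$ be the absolute value of the fiber sum of $i$ in $G$. Then every fiber has at least one and at most $k$ points. The set $W_*$ of values with exactly $k$ preimages is open, dense in $W$ and connected.*

(iii) *The set $\mathcal B$ is nowhere dense, and $O\setminus\mathcal B$ is connected for every connected open set $O\subset\Gamma\setminus\Sigma$.*

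*Proof.* By Theorem 3.1 and symmetry, we may work in $\Gamma^+$.

(i) If $i(z)=1$, every fiber in a small normal neighborhood has exactly one point, and a proper continuous bijection is a homeomorphism. Conversely, if $q$ is injective near $z$, then $i$ is constant near $z$ by Lemma 2.2(ii). This constant is $1$ by Proposition 3.1. In particular, $\mathcal B$ is closed in $\Gamma\setminus\Sigma$.

(ii) The bounds hold because all indices are at least one. The set $W_*=W\setminus q(G\cap\mathcal B)$ is open. In a given nonempty open subset of $W$, choose $y$ with the largest number of preimages, and take disjoint neighborhoods of these preimages. By stability and maximality, every value near $y$ has exactly one preimage in each neighborhood. By (i), $y\in W_*$. Thus $W_*$ is dense.

Suppose that $W_*$ is the union of disjoint nonempty open sets $W'$ and $W''$. Then $\Delta=W\cap\overline{W'}\cap\overline{W''}$ is nonempty and misses $W_*$. Choose $y\in\Delta$ with the largest number of preimages among the points of $\Delta$. One of these preimages, say $z$, has index $m\ge2$. The same maximality argument gives a normal neighborhood $V$ of $z$ in which each fiber over $\Delta$ has at most one point.

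On $V\setminus q^{-1}(\Delta)$, define $\alpha\in\mathbb Z/m\mathbb Z$ to be $1$ over $\overline{W'}$ and $0$ over $\overline{W''}$. This function is locally constant. It takes both values because $q(V)$ is a neighborhood of $y$. All fiber sums of $i\alpha$ vanish modulo $m$, which contradicts Lemma 3.2.

(iii) Applying (ii) to normal neighborhoods shows that $\mathcal B$ is nowhere dense. Suppose that $O\setminus\mathcal B$ is the union of disjoint nonempty open sets $O'$ and $O''$. Then $Z=O\cap\overline{O'}\cap\overline{O''}$ is a nonempty subset of $\mathcal B$. Take $z_0$ and $(V,W)$ from Lemma 3.3, and let $m=i(z_0)\ge2$. The set $V\setminus Z$ is the disjoint union of the nonempty open sets $V'=V\setminus\overline{O''}$ and $V''=V\setminus\overline{O'}$.

Suppose first that both $V'$ and $V''$ have points over some component $W_0$ of $W\setminus q(Z\cap V)$. Let $k',k''>0$ be their fiber sums there. Put $\alpha=k''$ on $V'\cap q^{-1}(W_0)$, $\alpha=-k'$ on $V''\cap q^{-1}(W_0)$, and $\alpha=0$ elsewhere.

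If there is no such component, every fiber off $Z$ lies entirely in $V'$ or entirely in $V''$. Then let $\alpha$ be the indicator function of $V'$, with values in $\mathbb Z/m\mathbb Z$.

In both cases $\alpha$ is locally constant but not constant, and all fiber sums of $i\alpha$ vanish. This contradicts Lemma 3.2. ∎

In case (A), the two theorems give the following form of the Černavskiĭ–Väisälä theorem.

**Corollary 3.1.** *Let $\Omega$ be a connected open subset of a Banach space $X$, and let $C:\Omega\to X$ be compact or, more generally, condensing. Suppose that $F=I-C$ has discrete fibers. Then $F$ is open if and only if its index is everywhere positive or everywhere negative. In that case, the set where $F$ is not a local homeomorphism is nowhere dense and disconnects no connected open subset of $\Omega$.*

**Remark 3.1.** For $X=R^n$, Corollary 3.1 is known from [3, 15, 17]. Discreteness is a hypothesis throughout and does not follow from openness, even in dimension three (see Wilson [20]).

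Three examples show the limits of these results.

**Example 3.1.** *Stability at a single point is not enough.* On $R^2=\mathbb C$, let $F(x_1,x_2)=(x_1+\sqrt{-1}\,|x_2|)^2$. This mapping has finite fibers and sends discs about $0$ onto discs about $0$, so the origin is stable. Its index there is zero, since $F$ is invariant under a reflection. The other points of the real axis are unstable, in agreement with Theorem 3.1.

**Example 3.2.** *Admissibility cannot be replaced by properness.* Let $\mathsf T\subset R^2$ be the union of the three rays $\{(s,0):s\le0\}$ and $\{(s,\pm s):s\ge0\}$. Toruńczyk [16] proved that the product of a complete separable absolute retract with $\ell_2$ is homeomorphic to $\ell_2$. Hence the projection $\mathsf T\times\ell_2\to R\times\ell_2$ gives a proper open mapping of $\ell_2$ onto itself. Its fibers have one point for $s\le0$ and two points for $s>0$. So the conclusion of Theorem 3.2(ii) fails for every $k$.

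**Example 3.3.** *General convex-valued operators must be excluded.* On $R$, let $F(x)=\{|x|\}$ for $x\ne0$ and $F(0)=[-1,0]$. This mapping is upper semicontinuous with compact convex values, so the index of [18, 19] is defined. All solutions over $y>-1$ are isolated and stable. Yet the index at $(0,0)$ is zero, because $|x|$ is a continuous selection of $F$.

## 4. An Application

We first consider the setting of [19]. Let $X$ be reflexive, smooth and strictly convex, with duality mapping $J$. Assume that $X$ has property (h), that is, $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Let $K\subset X$ be nonempty, closed and convex, and let $f:X\to R$ be convex and continuous. Let $T:X\to X^*$ be single-valued and compact, meaning that it is continuous and maps bounded sets to relatively compact sets.

For $p\in X^*$, let $S(p)$ be the set of $x\in K$ such that
$$\langle Jx-Tx-p,\ v-x\rangle+f(v)-f(x)\ge0\quad\text{for all }v\in K.\tag{4.1}$$
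The generalized $f$-projection $\pi^f_K\varphi$ is the unique minimizer of $\|v\|^2-2\langle\varphi,v\rangle+2f(v)$ over $K$. Problem (4.1) is equivalent to $x=\pi^f_K(p+Tx)$. Following [18, 19], the index $i(x,p)$ of an isolated solution is the Leray–Schauder index of $u\mapsto u-\pi_K^f(p+Tu)$ at $x$.

Nonempty closed convex sets $K_n$ *Mosco-converge* to $K$ if every point of $K$ is a strong limit of points $u_n\in K_n$, and every weak subsequential limit of points $u_n\in K_n$ lies in $K$.

**Lemma 4.1.** [19, Theorem 3.2]. *If $K_n$ Mosco-converges to $K$ and $\varphi_n\to\varphi$ in $X^*$, then $\pi^f_{K_n}\varphi_n\to\pi^f_K\varphi$.*

Put $\mathcal S=\{(x,p):x\in S(p)\}$. Stability of a point of $\mathcal S$ refers, as before, to changes of $p$ only. We call $(x,p)\in\mathcal S$ *fully stable* if the following holds. Whenever $p_n\to p$, $K_n$ Mosco-converges to $K$, and compact mappings $T_n$ converge to $T$ uniformly near $x$, the problems with data $(K_n,T_n,p_n)$ have solutions $x_n$, for large $n$, with $x_n\to x$.

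**Theorem 4.1.** *Under the assumptions above, let $z_0=(x_0,p_0)\in\mathcal S$. Suppose that $x$ is isolated in $S(p)$ for all $(x,p)\in\mathcal S$ near $z_0$. Then the following statements are equivalent:*

(a) *all points of $\mathcal S$ near $z_0$ are stable;*

(b) *all points of $\mathcal S$ near $z_0$ are fully stable;*

(c) *the index is nonzero on a neighborhood of $z_0$ in $\mathcal S$;*

(d) *on some neighborhood of $z_0$ in $\mathcal S$, the index does not take both signs.*

*If they hold, then $x_0$ has arbitrarily small neighborhoods $U$ such that, for $p$ in some ball $W$ about $p_0$,*
$$1\le\#(S(p)\cap U)\le|i(z_0)|,$$
*with equality on the right for $p$ in an open dense subset of $W$.*

*Proof.* Write $\pi=\pi^f_K$. This mapping is continuous by Lemma 4.1. It is bounded on bounded sets because $f$ has a continuous affine minorant. Hence $F=I-T\pi$ is of type (A) on $X^*$. The mapping
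$$\varphi\mapsto(\pi\varphi,\ F\varphi)$$
is a homeomorphism of $X^*$ onto $\mathcal S$, with inverse $(x,p)\mapsto p+Tx$. It turns $F$ into the projection $(x,p)\mapsto p$, so it preserves isolation and stability.

It also preserves the index. Indeed, by the commutativity of the fixed point index [8], the compact mappings $\pi\circ(p+T)$ and $(p+T)\circ\pi$ have equal indices at corresponding isolated fixed points. Theorem 3.1 now shows that each of (a), (c) and (d) is equivalent to $z_0\notin\Sigma$. Clearly (b) implies (a).

To show that (c) implies (b), let $i(x,p)\ne0$, and take $(K_n,T_n,p_n)$ as in the definition of full stability. On a small closed ball about $x$,
$$\pi^f_{K_n}(p_n+T_nu)\to\pi(p+Tu)\quad\text{uniformly in }u.$$
Otherwise the difference stays away from zero at some points $u_n$, along a subsequence on which $Tu_n$ converges to some $\psi$. But then both terms tend to $\pi(p+\psi)$ by Lemma 4.1.

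The field $u-\pi(p+Tu)$ is bounded away from zero on the boundary of the ball. So for large $n$ the perturbed field has degree $i(x,p)\neq0$ and has a zero in the ball. Since the ball is arbitrarily small, $(x,p)$ is fully stable.

Finally, let $U$ be a small ball about $x_0$, and let $V\subset U\times X^*$ be a normal neighborhood of $z_0$ that misses $\Sigma$. By compactness of $T$, for $p$ near $p_0$ all solutions in $U$ belong to $V$. The last assertion follows from Theorem 3.2(ii). ∎

**Remark 4.1.** The implication (c)$\Rightarrow$(b) is the usual degree argument. It corresponds to Theorem 4.1 of [19], with uniformly convergent compact perturbations in place of the finite dimensional range condition. The new content is that (a) implies (c), and hence (b), together with the count of solutions. In particular, under the isolation assumption, (a) and $|i(z_0)|=1$ imply that the solution is locally unique and continuous in $p$.

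The last result is global and holds in every reflexive space.

**Theorem 4.2.** *Let $X$ be reflexive, and let $A:X\to X^*$ be continuous, bounded on bounded sets and of class $(S_+)$. Let $K\subset X$ be closed and convex, let $f:K\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $M$ be the subdifferential of $f$ extended by $+\infty$ outside $K$. Suppose that $K$ is bounded, or that for some $\bar x\in\operatorname{dom}M$,*
$$\frac{\langle Ax,x-\bar x\rangle}{\|x\|}\to+\infty\quad\text{as }\|x\|\to\infty,\ x\in K.$$
*Suppose also that, for each $p\in X^*$, the set $S(p)$ of points $x\in K$ satisfying*
$$\langle Ax-p,\ v-x\rangle+f(v)\ge f(x)\quad\text{for all }v\in K\tag{4.2}$$
*is finite. Then exactly one of the following holds.*

(a) *Problem (4.2) has a unique solution for every $p$, and this solution depends continuously on $p$.*

(b) *Problem (4.2) has more than one solution for some $p$, and the closure of the set of unstable solutions disconnects $\{(x,p):x\in S(p)\}$, which is homeomorphic to $X^*$.*

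*In particular, $S$ is lower semicontinuous on $X^*$ if and only if it is single-valued.*

*Proof.* Problem (4.2) is the inclusion $p\in Fx$, where $F=A+M$ is of type (B). Assumption (H) holds with $\Gamma=\operatorname{gph}F$, and this graph is homeomorphic to $X^*$ by Lemma 2.1.

Normalize so that $0\in M0$, translating $\bar x$ to the origin in the coercive case. Every solution then satisfies $\langle Ax,x\rangle\le\langle p,x\rangle$. Hence the solutions are bounded when $p$ is bounded, and $q:\Gamma\to X^*$ is proper. By $(a_1)$ and $(a_4)$, applied on a large ball, the fiber sum of $i$ is $1$. In particular, every $S(p)$ is nonempty.

If $\Sigma=\emptyset$, Theorem 3.2(ii) shows that $q$ is bijective. Being proper, it is a homeomorphism, and (a) holds. If $\Sigma\ne\emptyset$, then $q$ is not a homeomorphism, so it is not injective. By Theorem 3.1, $\Sigma$ disconnects $\Gamma$, and (b) holds. ∎

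**Example 4.1.** Let $U\subset R^N$ be a bounded domain, $1<r<\infty$ and $X=W_0^{1,r}(U)$. Let $K=\{v\in X:\psi_1\le v\le\psi_2\text{ a.e.}\}$ be nonempty, let $f=0$, and let
$$Au=-\operatorname{div}\big(a(u)|\nabla u|^{r-2}\nabla u\big)+b(\cdot,u,\nabla u).$$
Here $a$ is continuous and lies between two positive constants, and $b$ is a bounded Carathéodory function. This Leray–Lions operator is continuous, bounded, coercive and of class $(S_+)$, but it need not be monotone or differentiable. Suppose that the obstacle problem has finitely many solutions for each load and at least two for some load. Then Theorem 4.2 gives a solution that disappears under arbitrarily small changes of the load, and the closure of the set of such solutions disconnects the graph of the solution mapping.
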